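\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\prox}{\mathrm{prox}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\title{A Short Complexity Proof for the Inexact Preconditioned Zeroth-order Proximal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\mathcal{O}(\epsilon^{-2})$ complexity theorem of Liu, Wang, Xiao and Liu for their inexact preconditioned zeroth-order proximal method. The proof evaluates the model at one test point, the exact proximal-gradient point, and uses no optimality condition for the subproblem and no continuity property of the proximal mapping. The constant in the original statement omits a dependence on the dimension $n$, which we restore. We also prove the statement with its original constant for every $n\le 288$, and show that it is false for every $n\ge 289$.
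\end{abstract}

\section{Introduction}

Zeroth-order methods minimize a function from its values alone, and are used when derivatives cannot be obtained; see \cite{LMW} for a survey. This paper concerns the composite problem
\begin{equation}\label{opt}
  \min_{x\in\Rn}\quad h(x):=f(x)+r(x),
\end{equation}
in which $f$ is a black box and $r$ is a known regularizer. We work in the setting of Liu, Wang, Xiao and Liu \cite{LWXL}.

\begin{assumpt}\label{asp:function}\mbox{}
\begin{enumerate}
  \item There is $\underline h\in\R$ with $h\ge\underline h$ on $\Rn$.
  \item The function $f:\Rn\to\R$ is $C^2$, and $\nabla f$ and $\nabla^2 f$ are Lipschitz with constants $L_f$ and $M_f$.
  \item The function $r:\Rn\to\R\cup\{\infty\}$ is proper, closed and convex.
\end{enumerate}
\end{assumpt}

\subsection{Existing Works}

Proximal methods whose subproblems are solved to an additive accuracy were analyzed for convex $f$ by Schmidt, Le Roux and Bach \cite{SLB} and, with a variable metric, by Scheinberg and Tang \cite{ST}. Inexact second-order models for nonconvex $f$ were studied by Lee and Wright \cite{LW} and by Wang and Zhang \cite{WZ}.

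The inexact preconditioned zeroth-order proximal method (IPZOPM) of \cite{LWXL} builds both a gradient estimate and a diagonal preconditioner from central differences. The main result there, \cite[Theorem 10]{LWXL}, is an explicit $\mathcal{O}(\epsilon^{-2})$ iteration bound. More recently, Liu and Fan \cite{LF} and Lapucci, Sciandrone and Trasatti \cite{LST} obtained the same order for zeroth-order methods with line searches. The former control a subgradient residual and the latter take exact proximal steps, so neither result covers IPZOPM.

\subsection{Motivation}

The analyses in \cite{LWXL,LF,LST} have two stages. They bound the decrease of $h$ in terms of a step formed from the \emph{estimated} gradient, and then convert the length of that step into a true stationarity measure. In \cite{LWXL} the conversion takes a second proximal point, the nonexpansiveness of the proximal mapping, and a squared triangle inequality.

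One stage is enough. An approximate minimizer of the model is nearly as good as \emph{any} test point, including one that the algorithm cannot compute. If we test with the proximal-gradient point of the \emph{true} gradient, the true stationarity measure appears at once.

The ingredients of this argument are known. Comparison with a reference step is the Cauchy-point idea of trust-region methods \cite{CGT}, and absorbing a gradient error into a quadratic bound is familiar from inexact oracles \cite{DGN}. Closest to our argument, Reddi, Sra, P\'oczos and Smola \cite{RSPS} and Li and Li \cite{LL} use the exact proximal-gradient point as an auxiliary point for stochastic methods. They combine it with a three-point inequality for the computed step, which is an exact Euclidean proximal step. Our proof of Theorem \ref{thm:main} needs no such inequality, so the preconditioner and the inexact solves cost no extra work.

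\subsection{Contribution}

Theorem \ref{thm:main} is the complexity theorem of \cite{LWXL}, with the same hypotheses, parameter ranges and leading factor, and with a corrected additive constant. Its proof consists of one two-sided bound on the model, one subgradient inequality and a telescoping sum.

Some correction is unavoidable. Lemma 5 of \cite{LWXL} bounds the error of the central difference with radius $\delta$ by $M_f\delta^2/2$, whereas the correct bound is $\sqrt n M_f\delta^2/6$ \cite{BCCS}. Our proof gives the original constant whenever the former bound holds, and always when $n\le36$. A refinement of the test point extends this to $n\le288$, and an example shows that the original statement fails for every larger $n$. Thus that statement is proved here in every dimension in which it is true.

All references to \cite{LWXL} are to the arXiv version of January 2024. Liu and Fan \cite{LF} quote the error bound from that work with the factor $\sqrt n$, so the lemma may have been amended in a later version, which we have not seen.

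\subsection{Organization}

Section \ref{sec:method} recalls the method, and Section \ref{sec:convergence} contains the whole proof of the complexity theorem. Section \ref{sec:dimension} determines when the original constant is valid. Section \ref{sec:conclusion} concludes.

\section{The Inexact Preconditioned Zeroth-order Proximal Method}\label{sec:method}

\subsection{Basic notations and preliminaries}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $[x]_i$ for the entries of $x$, and $\partial r$ for the convex subdifferential. We use the Taylor estimates \cite[Lemmas 1.2.3 and 1.2.4]{Nes}
\begin{align}
  \left|f(x+d)-f(x)-\inner{\nabla f(x),d}\right|&\le \frac{L_f}{2}\norm d^2,\label{eq:taylor1}\\
  \left|f(x+d)-f(x)-\inner{\nabla f(x),d}-\tfrac12\inner{\nabla^2f(x)d,d}\right|&\le \frac{M_f}{6}\norm d^3.\label{eq:taylor2}
\end{align}
For $\gamma>0$, the point $z=\prox_{\gamma r}(v)$ is the unique minimizer of $r(\cdot)+\norm{\cdot-v}^2/(2\gamma)$. It satisfies $(v-z)/\gamma\in\partial r(z)$ \cite[Theorem 6.39]{Beck}.

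\subsection{Stationarity condition}

Stationarity is measured by the proximal-gradient mapping
\[
  \Pc_\gamma(x):=\frac1\gamma\Bigl(x-\prox_{\gamma r}\bigl(x-\gamma\nabla f(x)\bigr)\Bigr).
\]
We call $x$ \emph{$\epsilon$-stationary with parameter $\gamma$} if $\norm{\Pc_\gamma(x)}\le\epsilon$. As in the proof of \cite[Theorem 10]{LWXL}, the aim is to find such a point among the first $N$ iterates for any given admissible $\gamma$; see also Remark \ref{rem:gamma}.

\subsection{Algorithm description}

For $\delta>0$, let $\Gc_\delta(x)$ be the vector and $\Hc_\delta(x)$ the diagonal matrix with entries
\[
  [\Gc_\delta(x)]_i=\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta},\qquad
  [\Hc_\delta(x)]_{ii}=\frac{f(x+\delta e_i)+f(x-\delta e_i)-2f(x)}{\delta^2}.
\]
At iteration $k$, IPZOPM takes positive parameters $\delta_k,\sigma_k,\varepsilon_k$, sets $B_k:=\Hc_{\delta_k}(x_k)+\sigma_kI_n$, and forms the model
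\[
  l_k(y):=f(x_k)+\inner{\Gc_{\delta_k}(x_k),y-x_k}+\tfrac12\inner{B_k(y-x_k),y-x_k}+r(y).
\]
It then moves to any point $x_{k+1}$ such that
\begin{equation}\label{eq:inexact}
  l_k(x_{k+1})\le l_k(y)+\varepsilon_k\qquad\text{for all }y\in\Rn.
\end{equation}
We take $r(x_0)<\infty$, since otherwise the bounds below are vacuous. By \eqref{eq:inexact}, every $r(x_k)$ is then finite.

\section{Convergence Properties}\label{sec:convergence}

The following are the remaining hypotheses of \cite[Theorem 10]{LWXL}.

\begin{assumpt}\label{asp:parameter}
There are constants $L_H>0$ and $\sigma_{\max}$ such that, with $\Lambda:=L_f+L_H$,
\[
  \norm{\Hc_{\delta_k}(x_k)}\le L_H\quad\text{and}\quad 2\Lambda<\sigma_k<\sigma_{\max}\qquad\text{for all }k\ge0.
\]
In addition, $L_c:=\sum_{k\ge0}(\delta_k^4+\varepsilon_k)<\infty$.
\end{assumpt}

The constant stated in \cite{LWXL} and the one we obtain are, respectively,
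\[
  C:=\Bigl(\frac{M_f^2}{\Lambda}+1\Bigr)L_c
  \qquad\text{and}\qquad
  C_n:=\sum_{k\ge0}\Bigl(\frac{nM_f^2\delta_k^4}{36\Lambda}+\varepsilon_k\Bigr)\le\max\Bigl\{1,\frac n{36}\Bigr\}\,C.
\]
We first recall the standard error bound for central differences \cite[Theorem 2.2]{BCCS}.

\begin{lem}\label{le:diff}
Under Assumption \ref{asp:function}, $\norm{\Gc_\delta(x)-\nabla f(x)}\le\sqrt n\,M_f\delta^2/6$.
\end{lem}

\begin{proof}
Subtract the expansions \eqref{eq:taylor2} for $d=\pm\delta e_i$ and divide by $2\delta$. The quadratic terms cancel, so each entry of the error is at most $M_f\delta^2/6$ in absolute value.
\end{proof}

\begin{theo}\label{thm:main}
Let Assumptions \ref{asp:function} and \ref{asp:parameter} hold, and let $0<\gamma<1/(\sigma_{\max}+L_H)$ and $\epsilon>0$. Then
\[
  \min_{0\le k<N}\norm{\Pc_\gamma(x_k)}\le\epsilon
  \qquad\text{whenever}\qquad
  N\ge\frac{4\,(h(x_0)-\underline h+C_n)}{\gamma\epsilon^2}.
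\]
\end{theo}

\begin{proof}
Fix $k$ and write $x=x_k$, $P=\Pc_\gamma(x)$, $u=\Gc_{\delta_k}(x)-\nabla f(x)$ and $a=\norm u^2/(2\Lambda)$. Let
\[
  q(y):=f(x)+\inner{\nabla f(x),y-x}+r(y),
\]
so that $l_k(y)=q(y)+\inner{u,y-x}+\frac12\inner{B_k(y-x),y-x}$. By the hypotheses, the eigenvalues of $B_k$ lie in $[\Lambda+L_f,\,1/\gamma]$, and $\Lambda\le1/(2\gamma)$. Since $|\inner{u,y-x}|\le a+\frac\Lambda2\norm{y-x}^2$, we get for all $y$
\begin{equation}\label{eq:sandwich}
  h(y)-a\;\le\;q(y)+\frac{L_f}{2}\norm{y-x}^2-a\;\le\;l_k(y)\;\le\;q(y)+\frac{3}{4\gamma}\norm{y-x}^2+a,
\end{equation}
where the first inequality is \eqref{eq:taylor1}.

Take the test point $z:=x-\gamma P=\prox_{\gamma r}(x-\gamma\nabla f(x))$. As $P-\nabla f(x)\in\partial r(z)$, we have $r(x)\ge r(z)+\inner{P-\nabla f(x),\gamma P}$, that is,
\begin{equation}\label{eq:test}
  q(z)\le h(x)-\gamma\norm P^2.
\end{equation}
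Now \eqref{eq:inexact}, \eqref{eq:sandwich} and \eqref{eq:test} give
\[
  h(x_{k+1})\le l_k(x_{k+1})+a\le l_k(z)+a+\varepsilon_k\le h(x_k)-\frac\gamma4\norm P^2+2a+\varepsilon_k.
\]
By Lemma \ref{le:diff}, $2a+\varepsilon_k$ is at most the $k$-th term of $C_n$. Summing over $k<N$ yields
\[
  \frac\gamma4\sum_{k<N}\norm{\Pc_\gamma(x_k)}^2\le h(x_0)-\underline h+C_n\le\frac\gamma4N\epsilon^2.\qedhere
\]
\end{proof}

The last display also shows that $\Pc_\gamma(x_k)\to0$. If $\norm u\le M_f\delta_k^2$ at every iteration, which is weaker than the estimate used in \cite{LWXL}, the same proof gives $C$ in place of $C_n$. Each iteration uses $2n+1$ values of $f$. With $\delta_k=n^{-1/4}(k+1)^{-1/2}$ and a fixed summable sequence $\varepsilon_k$, the constant $C_n$ has no explicit dependence on $n$, so $\mathcal{O}(n\epsilon^{-2})$ values suffice.

\begin{rem}\label{rem:gamma}
Definition 3 of \cite{LWXL} asks for $\norm{\Pc_\gamma(x)}\le\epsilon$ for all small $\gamma$ at once, although the iteration bound and its proof there concern a given $\gamma$. The simultaneous reading cannot hold. Take $n=1$, $f=0$, $r=|\cdot|$, a constant $\sigma_k$ and $x_k=\delta_k=2^{-k}$. Since $l_k\ge0$, condition \eqref{eq:inexact} holds with the summable tolerances $\varepsilon_k=l_k(x_{k+1})$. Yet $\Pc_\gamma(x_k)=1$ whenever $\gamma\le x_k$.
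\end{rem}

\section{Dependence on the Dimension}\label{sec:dimension}

This section is not needed for Theorem \ref{thm:main}. It shows that the original constant $C$ is valid exactly when $n\le288$. We write $c:=1+M_f^2/\Lambda$, so that $C=cL_c$.

\subsection{A sharper constant}

To gain a numerical factor, we slide the test point from $z$ toward $x_{k+1}$. Testing an inexact solution along a segment is a standard device; see, for example, \cite[Lemma 3]{LW}.

\begin{prop}\label{prop:sharp}
Theorem \ref{thm:main} holds with $\max\{1,n/288\}\,C$ in place of $C_n$.
\end{prop}

\begin{proof}
Keep the notation of the previous proof, and put $H=\Hc_{\delta_k}(x)$, $d=x_{k+1}-x$, $p=z-x$, $w=p-d$ and $t=1/(2c)\le1/2$. Apply \eqref{eq:inexact} at $y=x_{k+1}+tw=(1-t)x_{k+1}+tz$ and divide by $t$. Since $q$ is convex and $\norm{B_k}\le2\sigma_k$,
\begin{equation}\label{eq:segment}
  q(x_{k+1})\le q(z)+\inner{u+B_kd,w}+t\sigma_k\norm w^2+2c\varepsilon_k.
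\end{equation}
Adding the expansions \eqref{eq:taylor1} at $x\pm\delta_ke_i$ shows that $\norm H\le L_f$. Hence $3\norm H\le L_f+2L_H\le\sigma_k-L_f$, and
\begin{align*}
  2\inner{B_kd,w}&=\sigma_k\bigl(\norm p^2-\norm d^2-\norm w^2\bigr)+2\inner{Hd,p-d}\\
  &\le(\sigma_k+\norm H)\norm p^2-(\sigma_k-3\norm H)\norm d^2-\sigma_k\norm w^2\\
  &\le\gamma\norm P^2-L_f\norm d^2-\sigma_k\norm w^2.
\end{align*}
Insert this and \eqref{eq:test} into \eqref{eq:segment}. Using $h(x_{k+1})\le q(x_{k+1})+\frac{L_f}{2}\norm d^2$ and $\sigma_k(\frac12-t)\ge M_f^2/c$, we obtain
\[
  h(x_{k+1})-h(x_k)+\frac\gamma2\norm P^2
  \le\inner{u,w}-\frac{M_f^2}{c}\norm w^2+2c\varepsilon_k
  \le2c\Bigl(\frac{n\delta_k^4}{288}+\varepsilon_k\Bigr).
\]
The last step uses Lemma \ref{le:diff} and Young's inequality. Summing over $k<N$ and dividing by $2$ gives
\[
  \frac\gamma4\sum_{k<N}\norm{\Pc_\gamma(x_k)}^2\le\frac{h(x_0)-\underline h}{2}+\max\Bigl\{1,\frac{n}{288}\Bigr\}\,C,
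\]
which implies the claim.
\end{proof}

\subsection{A matching example}

\begin{prop}\label{prop:lower}
Let $n\ge1$ and $0<\theta<n/288$. Then Theorem \ref{thm:main} is false in dimension $n$ with $\theta C$ in place of $C_n$, even if all subproblems are solved exactly. In particular, it is false with $C$ for every $n\ge289$.
\end{prop}

\begin{proof}
For $b\ge1$ put $\delta=1/b$ and $s=(\sin\delta)/\delta\in(\cos\delta,1)$, and let
\[
  f(x)=b\sum_{i=1}^n\sin[x]_i,\qquad r(x)=bs\norm x_1,\qquad x_0=0.
\]
Assumption \ref{asp:function} holds with $L_f=M_f=b$ and $\underline h=-bn$. Take $L_H=1$, $\sigma_k=2b+3$, $\sigma_{\max}=2b+4$ and $\gamma=1/(2b+6)$. Given $N$, let $\delta_k=\delta$ for $k<N$. Choose the remaining $\delta_k\in(0,\delta]$ and all $\varepsilon_k>0$ so small that $L_c\le N\delta^4+1$. Solve each subproblem exactly.

To verify Assumption \ref{asp:parameter}, we show by induction that $x_k\in[-\delta,0]^n$. Let $\xi=[x_k]_i\in[-\delta,0]$ and $s_k=(\sin\delta_k)/\delta_k$. Then
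\[
  [\Gc_{\delta_k}(x_k)]_i=bs_k\cos\xi>0,\qquad
  \bigl|[\Hc_{\delta_k}(x_k)]_{ii}\bigr|=b\,|\sin\xi|\,\frac{2(1-\cos\delta_k)}{\delta_k^2}\le1=L_H.
\]
With $\tau=[B_k]_{ii}\ge b$, soft thresholding gives
\begin{equation}\label{eq:soft}
  [x_{k+1}]_i=\min\Bigl\{0,\ \xi-\frac b\tau\,(s_k\cos\xi-s)\Bigr\}.
\end{equation}
This lies in $[-\delta,0]$, because $s_k\cos\xi-s\le\cos\xi-\cos\delta\le\xi+\delta$. So Assumption \ref{asp:parameter} holds.

For $k<N$ we have $s_k=s$, so \eqref{eq:soft} gives $x_0=\dots=x_N=0$. At this point $\norm{\Pc_\gamma(0)}=\rho:=\sqrt n\,b(1-s)$. As $b\to\infty$, we have $1-s\sim\delta^2/6$, $c\sim b$ and $\gamma\sim1/(2b)$, so
\[
  \frac{\gamma\rho^2}{4c\delta^4}\longrightarrow\frac{n}{288}>\theta.
\]
We can therefore fix $b$ and $\epsilon\in(0,\rho)$, independently of $N$, such that $\gamma\epsilon^2/4>\theta c\delta^4$. For large $N$,
\[
  \frac{\gamma\epsilon^2}{4}N\ge bn+\theta c\,(N\delta^4+1)\ge h(x_0)-\underline h+\theta C,
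\]
and yet $\norm{\Pc_\gamma(x_k)}=\rho>\epsilon$ for all $k\le N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The complexity bound for IPZOPM follows from testing the inexactness condition at the exact proximal-gradient point. The proof of Theorem \ref{thm:main} sees the finite differences only through the size of the gradient error and the spectrum of $B_k$. It therefore applies equally to other gradient estimates with square-summable errors and to symmetric preconditioners that are not diagonal. The constant stated in \cite{LWXL} is valid up to dimension $288$. Beyond that it must be multiplied by $n/288$, and no smaller factor works.

\begin{thebibliography}{99}

\bibitem{LMW} Larson, J., Menickelly, M., Wild, S.M.: Derivative-free optimization methods. Acta Numerica \textbf{28}, 287--404 (2019)

\bibitem{LWXL} Liu, S., Wang, L., Xiao, N., Liu, X.: An inexact preconditioned zeroth-order proximal method for composite optimization. arXiv:2401.03565 (2024)

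\bibitem{SLB} Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. Advances in Neural Information Processing Systems \textbf{24} (2011)

\bibitem{ST} Scheinberg, K., Tang, X.: Practical inexact proximal quasi-Newton method with global complexity analysis. Mathematical Programming \textbf{160}, 495--529 (2016)

\bibitem{LW} Lee, C.-p., Wright, S.J.: Inexact successive quadratic approximation for regularized optimization. Computational Optimization and Applications \textbf{72}, 641--674 (2019)

\bibitem{WZ} Wang, X., Zhang, H.: Inexact proximal stochastic second-order methods for nonconvex composite optimization. Optimization Methods and Software \textbf{35}(4) (2020)

\bibitem{LF} Liu, Z., Fan, J.: A unified zeroth-order proximal Newton-type framework for composite optimization. arXiv:2605.06016 (2026)

\bibitem{LST} Lapucci, M., Sciandrone, M., Trasatti, E.: A derivative-free proximal gradient method with adaptive finite-difference control. arXiv:2612.05823 (2026)

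\bibitem{CGT} Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)

\bibitem{DGN} Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming \textbf{146}, 37--75 (2014)

\bibitem{RSPS} Reddi, S.J., Sra, S., P\'oczos, B., Smola, A.: Fast stochastic methods for nonsmooth nonconvex optimization. arXiv:1605.06900 (2016)

\bibitem{LL} Li, Z., Li, J.: A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. Advances in Neural Information Processing Systems \textbf{31} (2018)

\bibitem{BCCS} Berahas, A.S., Cao, L., Choromanski, K., Scheinberg, K.: A theoretical and empirical comparison of gradient approximations in derivative-free optimization. Foundations of Computational Mathematics \textbf{22}, 507--560 (2022)

\bibitem{Nes} Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)

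\bibitem{Beck} Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)

\end{thebibliography}

\end{document}
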